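# Nearly Tight Runtime Bounds for Best-So-Far Ant Colony Optimization on OneMax, for Evaporation Factors down to $\exp(-m^{1/8})$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the expected runtime of the single-ant algorithms GBAS/lb and MMAS\* on OneMax-type problems with $m$ bits. The lower pheromone bound corresponds to a flip probability of about $a/m$, with $a>0$ constant. For every evaporation factor $\rho$, with $L=1+\ln(1/\rho)$, we prove the upper bound $(e^a/a)\,m\ln m+O(m\ln\ln m+m/(\rho L))$. The best earlier bound was $O(m\log m+m/\rho)$. For $\rho\ge\exp(-m^{1/8})$, we prove a lower bound of order $m\ln m+m/(\rho L\ln^{\gamma}(1+L))$, where $\gamma$ depends only on $a$. In this range, the runtime is thus determined up to a power of $\log\log(1/\rho)$. For $1/\rho=o(\ln m\ln\ln m)$, it equals $(1+o(1))(e^a/a)\,m\ln m$.

## 1 Introduction

In their survey of the theory of ant colony optimization (ACO), Dorigo and Blum [2] asked for runtime results comparable to those known for evolutionary algorithms. Gutjahr [4] gave one of the first answers. His Theorem 4.1 states that GBAS/lb, which always reinforces the best solution found so far, optimizes OneMax on $m$ bits in expected time at most $(2e^{2a}/a)\,mH_m$, where $H_m$ is the $m$th harmonic number. The theorem requires the evaporation factor $\rho=1-a/m$, for which the pheromone retains almost no memory.

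Later work addressed smaller $\rho$. Gutjahr and Sebastiani [5] and Neumann, Sudholt and Witt [9] obtained $O((m\log m)/\rho)$ for MMAS\*, a closely related version of the MAX-MIN Ant System [10]. Kötzing, Neumann, Sudholt and Wagner [7] improved this to $O(m\log m+m/\rho)$, which to our knowledge is still the best published bound. They asked whether the runtime on linear functions is $o(m/\rho)$ when $\rho$ is very small. They proved this for BinVal, but not for OneMax. From below, the best estimate we know for polynomially small $\rho$ is of order $(\log m)/\rho$ [9]. This leaves a gap of almost a factor $m$.

The present article nearly closes this gap. We show that the term $m/\rho$ can be divided by $\log(1/\rho)$, which answers the question of [7] for OneMax. For $\rho\ge\exp(-m^{1/8})$, we show that any further saving is at most a power of $\log\log(1/\rho)$. We also determine the leading constant whenever $1/\rho=o(\ln m\ln\ln m)$, a range that includes the setting of [4].

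The upper bound combines two known ideas: the pheromone layers used for LeadingOnes in [9], and the majorization argument of Gleser [3], which was applied to ACO in [7]. The lower bounds begin by showing that genetic drift sends many pheromone values to the wrong border. Sudholt and Witt [11] used this idea, followed by a coupon collector argument, for iteration-best reinforcement. Our main new step is a bound on the rate at which bits leave that border again.

Sections 2 and 3 describe the algorithms and the test problems. Section 4 contains the upper bound and section 5 the lower bounds. Section 6 lists what remains open. The proofs are collected in the Appendix.

## 2 The Investigated Algorithms

Fix $a>0$, let $0<\rho\le1$, and put
$$K=1/\rho,\qquad L=1+\ln K,\qquad t_f=\lceil 2K\ln m\rceil .$$
Throughout, $m$ is sufficiently large. The letters $c,C$ denote positive constants that depend only on $a$ and may change from line to line. The same applies to the constants in $O(\cdot)$. The norm $\|\cdot\|$ is the $\ell_1$ norm.

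On the chain construction graph, bit $i$ has two arcs with pheromone values $\tau_i^{(0)}$ and $\tau_i^{(1)}$. We multiply all pheromone values of [4] by $m$. The initial value then becomes $1/2$, and the bound $\tau_{min}=a/m^2$ becomes $a/m$. Let $p_i(t)$ be the value of $\tau_i^{(1)}/(\tau_i^{(0)}+\tau_i^{(1)})$ after $t$ iterations. Iteration $t=1,2,\dots$ of **GBAS/lb** has three steps.

1. Construct $X(t)\in\{0,1\}^m$ with independent bits, where $\Pr\{X_i(t)=1\}=p_i(t-1)$.
2. Set $x(t)=X(t)$ if $t=1$ or if $X(t)$ is strictly better than $x(t-1)$. Otherwise set $x(t)=x(t-1)$.
3. Replace each $\tau_i^{(j)}$ by $\max\{(1-\rho)\tau_i^{(j)}+\rho\,\mathbf 1[x_i(t)=j],\ a/m\}$.

**MMAS\*** additionally truncates the pheromone values at $1-a/m$; its usual form has $a=1$. All results below hold for both algorithms, because they use only the following properties of step 3. The third is the freezing property known from [5, 9].

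**Lemma 2.1.**

(a) $p(t)=(1-\rho)p(t-1)+\rho z(t)$, where $z(t)\in[0,1]^m$ and $|z_i(t)-x_i(t)|\le a/m$ for all $i$.

(b) $a/(2m)\le p_i(t)\le 1-a/(2m)$.

(c) If $x_i$ had the same value in the last $t_f$ updates, then $a/(m+a)\le|p_i(t)-x_i(t)|\le a/m$.

## 3 Test Problems

As in [4], the fitness is a constant minus the Hamming distance to a fixed target. By symmetry it suffices to treat OneMax, which is the number $|x|$ of ones. The runtime $T$ is the first $t$ with $|x(t)|=m$. We let the process continue after $T$.

Let $\mathcal F_t$ be the history of the first $t$ iterations, and write
$$k_t=|x(t)|,\qquad \mu_t=\sum_i p_i(t),\qquad V_t=\sum_i p_i(t)(1-p_i(t)),\qquad g_t=k_t-\mu_t .$$
The *gain* at time $t\ge1$ is $G_t=k_{t+1}-k_t$, and $t$ is a *success time* if $G_t>0$. We set
$$R_t(n)=\Pr\{|X(t+1)|\ge n\mid\mathcal F_t\},\qquad r_t=R_t(k_t+1).$$

Suppose that $x(t+1)=\dots=x(t')=x$, and let $D=1-(1-\rho)^{t'-t}$. Lemma 2.1(a) and the concavity of $p(1-p)$ give
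$$\big\|p(t')-p(t)-D\,(x-p(t))\big\|\le aD,\qquad V_{t'}\ge(1-D)V_t. \tag{1}$$

## 4 The Upper Bound

### 4.1 Pheromone Layers

Successive best-so-far solutions may have their ones in quite different positions. We therefore attach an age to each fitness level instead of to each bit.

**Definition 4.1.** For a level $1\le j\le k_t$, let $n_j(t)$ be the number of iterations $u\le t$ with $k_u\ge j$. The *age* of level $j$ is $\rho\,n_j(t)$, and its *layer value* is $y_j(t)=1-(1-\rho)^{n_j(t)}$.

**Lemma 4.1.**

(a) If $\phi$ is concave and nondecreasing on $[0,1]$, with $\phi(0)=0$ and $\phi(1)=1$, then
$$\sum_i\phi(p_i(t))\ge\sum_{j\le k_t}\phi(y_j(t))-a.$$

(b) With $\pi_t=\prod_{j\le k_t}y_j(t)$, we have $r_t\ge c\,\pi_t^4\,(m-k_t)/m$.

### 4.2 Complexity Analysis

**Theorem 4.1.** For every $0<\rho\le1$, GBAS/lb and MMAS\* on OneMax satisfy
$$E(T)\le\frac{e^a}{a}\,m\ln m+O\Big(m\ln\ln m+\frac{m}{\rho L}\Big).$$

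**Remark 1.** Strict acceptance is used only for the leading constant. The proof also gives $O(m\ln m+m/(\rho L))$ if equally good solutions are accepted, as in the algorithm MMAS of [7].

## 5 The Lower Bounds

In this section we assume $K\le\exp(m^{1/8})$.

### 5.1 Dormant Bits

We need two tail estimates.

**Lemma 5.1.** Let $S$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $V>0$. For an integer $n$, let $R(n)=\Pr\{S\ge n\}$.

(a) If $n\le\mu+V$, then $R(n)\ge\frac14\exp\big(-((n-\mu)^+)^2/V\big)$.

(b) If $h$ is an integer with $\max\{n-\mu,\sqrt V\}\le h\le V/2$, then $E((S-n)^+)\ge R(n)\,V/(1000h)$.

**Definition 5.1.** Let $\Lambda=\ln(mK)$, let $t_0$ be the first time with $V_t\le\Lambda^4$, and let $t_1=t_0+t_f$. Bit $i$ is *dormant* at time $t\ge t_1$ if $x_i(u)=0$ for all $t_0\le u\le t$. The set of dormant bits is $U_t$, and $w_t=|U_t\setminus U_{t+1}|$ is the number of *wake-ups* at time $t$.

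By Lemma 2.1(c), dormant bits have $p_i(t)\le a/m$.

**Proposition 5.1.** With probability $1-o(1)$, both $k_{t_1}$ and $|U_{t_1}|$ equal $m/2+o(m)$.

### 5.2 The Rate of Wake-Ups

Every dormant bit must wake up before the optimum is found. When the gap $g_t$ is large, successes are either rare or gain more levels than they wake bits. The latter cannot continue for long, since almost all zeros are dormant at time $t_1$. The speed of the algorithm is therefore limited by the wake-ups at times with a small gap.

**Definition 5.2.** Let $t_2$ be the first $t\ge t_1$ with $|U_t|<m/4$. A time $t$ is *narrow* if $t_1\le t<t_2$ and $g_t\le C_1L$, where $C_1=8000(a+1)$. For $n=0,1,\dots$, *block* $n$ consists of the times in $[t_1+nK,\,t_1+(n+1)K)$.

**Proposition 5.2.** There is a constant $\gamma=\gamma(a)$ such that the following holds for $\ln m\le K\le\exp(m^{1/8})$. Given $\mathcal F_{t_1}$, the expected number of wake-ups at the narrow times of block $n$ is at most $CL^2$. If $n\ge3$, it is at most $L\ln^\gamma L$.

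### 5.3 Complexity Analysis

**Theorem 5.1.** For $\exp(-m^{1/8})\le\rho\le1$, GBAS/lb and MMAS\* on OneMax satisfy
$$E(T)\ge c\,\Big(m\ln m+\frac{m}{\rho\,L\,\ln^{\gamma}(1+L)}\Big).$$

**Theorem 5.2.** If $1/\rho=o(\ln m\ln\ln m)$, then GBAS/lb and MMAS\* on OneMax satisfy
$$E(T)=(1+o(1))\,\frac{e^a}{a}\,m\ln m .$$

**Remark 2.** Theorems 4.1 and 5.1 show how far the $O(m\log m)$ bound of [4] extends. It holds if $K=O(\ln m\ln\ln m)$. Within the range $K\le\exp(m^{1/8})$, it fails as soon as $K$ grows faster than $\ln m\,\ln\ln m\,(\ln\ln\ln m)^\gamma$.

**Remark 3.** The bound of [4] is smallest for $a=1/2$, and it was left open there whether this value is really the best. By Theorem 5.2, the asymptotically best constant is $a=1$. The factor $e^a/a$ is the same as for the (1+1) evolutionary algorithm with mutation rate $a/m$ [12].

## 6 Conclusions

For constant $a$ and $\rho\ge\exp(-m^{1/8})$, the expected runtime of GBAS/lb and MMAS\* on OneMax has order $m\ln m+m/(\rho L)$, up to a power of $\ln(1+L)$ in the second term.

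Three questions remain open. (1) We expect that this last factor can be removed from Theorem 5.1, but we have not proved it. (2) We have not optimized the exponent $1/8$, and we give no lower bound for smaller $\rho$. (3) Lemma 4.1 uses the equal weights of OneMax, so the question of [7] is not settled here for general linear functions.

## APPENDIX

We use the following classical facts.

* **Bernoulli sums.** The distribution of a sum of independent Bernoulli variables is log-concave, and so is its tail function. Every mode differs from the mean by less than 1 [1]. An integer mean is a median [6].
* **Bernstein's inequality.** A sum of independent centered variables, each bounded by 1 in absolute value and with total variance at most $V$, is at least $h>0$ with probability at most $\exp(-h^2/(2V+2h/3))$.
* **Majorization** [8, Chapters 2 and 5]. Say that $p$ *dominates* $p^*$ if, for every $n$, the sum of the $n$ smallest entries of $p$ is at least that of $p^*$. A *transfer* moves two entries towards each other and keeps their sum. If $p$ dominates $p^*$, then a permutation and finitely many transfers turn $p^*$ into a vector that is coordinatewise at most $p$.

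**Proof of Lemma 2.1.** Consider GBAS/lb and a bit with $x_i(t)=0$; the other case is symmetric. The update sends $\tau^{(1)}$ to $(1-\rho)\tau^{(1)}+\rho\zeta$ for some $0\le\zeta\le a/m$. It sends $Z=\tau^{(0)}+\tau^{(1)}$ to $Z'=(1-\rho)Z+\rho(1+\zeta)$. By induction, $1\le Z\le1+a/m$, which gives (b). The new probability is $(1-\rho)p+\rho z$ with
$$z=p\,(1-1/Z')+(1-p)\,\zeta/Z'\in[0,a/m],$$
which gives (a). Since $(1-\rho)^{t_f}\le m^{-2}$, an arc that is not reinforced for $t_f$ updates has the value $a/m$. This gives (c). For MMAS\* we have $Z=1$, and the three statements are immediate. □

**Proof of Lemma 4.1.** Write $k=k_t$ and $\pi=\pi_t$. On any set of $m-k+n$ positions, $x(u)$ has at least $(k_u-k+n)^+$ ones. For $u\le t$, this is the number of levels $j\in(k-n,k]$ with $k_u\ge j$. By Lemma 2.1(a),
$$p_i(t)\ge(1-a/m)\sum_{u=1}^t\rho(1-\rho)^{t-u}x_i(u).$$
Hence the $p_i(t)$ on these positions sum to at least $(1-a/m)(y_{k-n+1}+\dots+y_k)$. So $p(t)$ dominates
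$$p^*=(1-a/m)\,(y_1,\dots,y_k,0,\dots,0).$$

(a) Transfers do not decrease $\sum_i\phi(p^*_i)$, and $\phi((1-a/m)y)\ge\phi(y)-a/m$ by concavity.

(b) For $k\le1$, the claim follows from Lemma 2.1(b). Let $k\ge2$ and $\eta=\pi\min\{a/2,1/4\}$. In $p^*$, replace the entries $k-1$ and $k$ by $\eta$, and replace the zeros by $\eta/m$. Call the result $\tilde p$. Since $\eta/m\le\min_ip_i(t)$ and $2\eta\le p^*_k$, the vector $p(t)$ also dominates $\tilde p$. The entries of $\tilde p$ sum to at most $k-1$.

We now argue as in [3]. A transfer increases the product of the two entries involved. When their sum is fixed, the probability of at least $k+1$ ones is affine in this product. Its slope is $\Pr\{S'=k-1\}-\Pr\{S'=k\}$, where $S'$ counts the ones among the other bits. The slope is nonnegative because $E(S')\le k-1$. So $r_t$ is at least the probability of $k+1$ or more ones under $\tilde p$, and
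$$r_t\ge(1-a/m)^m\,\pi\,\eta^2\,\big(1-(1-\eta/m)^{m-k}\big)\ge c\,\pi^4\,(m-k)/m. \qquad\square$$

**Proof of Theorem 4.1.** For integers $\ell_k\ge1$ to be chosen, put $T_0=1$ and
$$T_{k+1}=\min\{t\ge T_k+\ell_k:\ k_t\ge k+1\}.$$
Then $T\le T_m$. Stage $k$ consists of a *pause* of $\ell_k$ iterations, followed by a possibly empty *search*. During the search, $k_t=k$ and $n_j(t)\ge\ell_j+\dots+\ell_k$ for all $j\le k$. We use the estimate
$$-\sum_{i\ge1}\ln(1-e^{-i\delta})=\sum_{n\ge1}\frac1{n(e^{n\delta}-1)}\le\frac2\delta\qquad(\delta>0). \tag{2}$$
If all pauses up to stage $k$ have length $\lceil32K/L\rceil$, then (2) gives $\pi_t^4\ge e^{-L/4}$ during the search. By Lemma 4.1(b), the search then has expected length at most $CK^{1/4}m/(m-k)$.

If $K>\ln^2m$, use this pause length in all stages. Then $E(T)\le CmK/L+CK^{1/4}m\ln m\le CmK/L$.

If $K\le\ln^2m$, divide the stages into three ranges.

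(i) For $m-k\ge mK^{-1/2}$, use the same pause length. Each stage takes expected time at most $CK/L+CK^{3/4}\le CK/L$.

(ii) For $m/\ln^4m\le m-k<mK^{-1/2}$, use the pause $t_f$ in the first stage and $\lceil K\rceil$ afterwards. The levels up to that first stage then have $y_j\ge1-m^{-2}$, and (2) with $\delta=1$ applies to the later levels. So $\pi_t\ge c$. The searches take expected total time $O(m\ln\ln m)$, and the pauses take at most $t_f+2m\sqrt K\le CmK/L$.

(iii) For $m-k<m/\ln^4m$, use the pause $t_f$. These pauses take total time $o(m)$. During a search, the solution has been unchanged for $t_f$ updates, so Lemma 2.1(c) gives
$$r_t\ge(m-k)\,\frac a{m+a}\Big(1-\frac am\Big)^{m-1}=\big(1-O(1/m)\big)\,ae^{-a}\,\frac{m-k}m .$$
The searches take expected total time at most $(e^a/a)\,m\ln m+O(m)$.

Adding the three ranges proves the theorem. For Remark 1, extend range (ii) to the last stage. □

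**Proof of Lemma 5.1.** (a) For $n\le0$ there is nothing to prove. For $0<n\le\mu$, lower the success probabilities $p_i$ until the mean is $n$, and use the median property.

For $n>\mu$, put $\eta=(n-\mu)/V\le1$ and $p_i'=p_i+\eta p_i(1-p_i)$. Under $p'$ the mean is $n$, so the event $S\ge n$ has probability at least $1/2$. The likelihood ratio of $p'$ to $p$ has second moment $\prod_i(1+\eta^2p_i(1-p_i))\le e^{\eta^2V}$. The Cauchy–Schwarz inequality gives $1/4\le R(n)e^{\eta^2V}$.

(b) By (a), $R(n+h)\ge\frac14e^{-4h^2/V}\ge e^{-6h^2/V}$. Log-concavity gives $R(n+j)\ge R(n)e^{-6jh/V}$ for $0\le j\le h$. Summing over $1\le j\le\lfloor V/h\rfloor\le h$ yields $E((S-n)^+)\ge e^{-6}R(n)V/(2h)$. □

**Proof of Proposition 5.1.** Note that $\ln m\le\Lambda\le2m^{1/8}$. There are at most $m+1$ different best-so-far solutions, and $V_t\le a$ once one of them has been reinforced $t_f$ times. Hence $t_1\le(m+2)t_f\le m^2K$.

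For $x\in\{0,1\}^m$, let $\mathcal E(x,p)=\sum_i(1-2p_i)(x_i-p_i)$. With $V=\sum_i p_i(1-p_i)$, we have
$$\sum_i(x_i-p_i)^2=V+\mathcal E(x,p),\qquad\|x-p\|=2V+\mathcal E(x,p). \tag{3}$$
Call $X(t+1)$ *regular* if both $|X(t+1)|-\mu_t$ and $\mathcal E(X(t+1),p(t))$ have absolute value at most $10\sqrt{\Lambda(V_t+\Lambda)}$. By Bernstein's inequality, this fails with probability at most $4e^{-11\Lambda}$. So with probability $1-o(1)$, all solutions up to time $t_1$ are regular. If $X(1),\dots,X(t)$ are regular, then (1), applied from the construction of $x(t)$ onwards, gives
$$\max\big\{|g_t|,\ \|x(t)-p(t)\|-2V_t\big\}\le C\sqrt{\Lambda(V_t+\Lambda)}. \tag{4}$$

*Up to time $t_0$.* Put $v_t=\sqrt{V_t}$ and $\Phi_t=\mu_t+\Lambda^2v_t$. Let $t<t_0$, so that $v_t>\Lambda^2$. Suppose that $X(t+1)$ is regular, is accepted, and is still the best-so-far solution at time $t'$. By (1) and (3),
$$V_{t'}\le(1-D^2)V_t+CDv_t\sqrt\Lambda .$$
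Hence $v_{t'}\le v_t-D^2v_t/2+CD\sqrt\Lambda$. Also $\mu_{t'}\le\mu_t+CDv_t\sqrt\Lambda$. Maximizing over $D$ gives
$$\Phi_{t'}-\Phi_t\le v_t\big(CD\sqrt\Lambda-\Lambda^2D^2/2\big)\le Cv_t/\Lambda. \tag{5}$$

Next, consider the times $1\le t<t_0$ at which all solutions so far are regular. By (4), Lemma 5.1(b) applies with $n=k_t+1$ and $h=\lceil Cv_t\sqrt\Lambda\rceil$. It gives $E(G_t\mid\mathcal F_t)\ge c\,r_tv_t/\sqrt\Lambda$. The gains sum to at most $m$. So the sum of $v_t$ over the success times among these $t$ has expectation at most $Cm\sqrt\Lambda$, and it is at most $m\Lambda^{3/4}$ with probability $1-o(1)$.

Summing (5) over these success times and $t=0$ gives
$$\mu_{t_0}\le\Phi_0+C\sqrt m+Cm\Lambda^{-1/4}=m/2+o(m).$$
Together with (4) and $k_1\ge m/2-o(m)$, this shows $k_{t_0}=m/2+o(m)$.

*From $t_0$ to $t_1$.* By regularity, (3) and (4), both $V_{t+1}-V_t$ and $\mu_{t+1}-\mu_t$ are at most $C\rho\sqrt{\Lambda(V_t+\Lambda)}$. Since $\rho t_f\le3\Lambda$, induction gives $V_t\le2\Lambda^4$ on $[t_0,t_1]$. It follows that $k_{t_1}-k_{t_0}\le C\Lambda^{7/2}$.

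Each success in this period changes at most $\|X(t+1)-p(t)\|+\|x(t)-p(t)\|\le C\Lambda^4$ bits. So at most $C\Lambda^{15/2}=o(m)$ bits change at all. All other zeros of $x(t_0)$ are dormant at time $t_1$. □

**Proof of Proposition 5.2.** Here $L\to\infty$ as $m\to\infty$. Put $\lambda=7\ln L$. If the block has no narrow time, there is nothing to count. Otherwise let $t^*$ be its last narrow time.

*Step 0: the crude bound.* Let $\hat g_t=\sum_{j\le k_t}(1-y_j(t))$. Then $\hat g_{t+1}=(1-\rho)(\hat g_t+G_t)$. Since $\sum_jy_j(t)=\sum_{u\le t}\rho(1-\rho)^{t-u}k_u$, Lemma 2.1(a) gives $|\hat g_t-g_t|\le a+1$ for $t\ge t_f$. Consequently,
$$\hat g_t,\ \ |g_t|,\ \ k_{t^*}-k_t\ \le\ CL\qquad\text{for }\max\{t_1,t^*-3K\}\le t\le t^*. \tag{6}$$
In particular, the block has at most $CL$ narrow success times. Also $\Pr\{w_t\ge j\mid\mathcal F_t\}\le a^j/j!$, so the values $w_t>L$ contribute $o(1)$ in expectation to the whole block. The other values contribute at most $CL^2$. This proves the first claim.

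Now consider a block with index at least 3. It suffices to find an event of probability $1-O(1/L)$ on which the number of wake-ups in $[t^*-K,t^*]$ is at most $L$ times a fixed power of $\lambda$.

*Step 1: the event.* We use exponential tilting. For $t_1\le t<t_2$ and $s\ge0$, with $p=p(t)$, define
$$q_i(s)=\frac{(1+s)p_i}{1+sp_i},\qquad Q_t(s)=\sum_iq_i(s),$$
$$F_t(s)=(k_t+1)\ln(1+s)-\sum_i\ln(1+sp_i).$$
The function $Q_t$ is concave and increases from $\mu_t$ to $m$. Moreover,
$$F_t'(s)=\frac{k_t+1-Q_t(s)}{1+s}.$$
Let $s_t$ be the maximizer of $F_t$, let $I_t=F_t(s_t)$, and write $q_i=q_i(s_t)$. If $s_t>0$, then $Q_t(s_t)=k_t+1$. Since at least $m/4$ bits are dormant,
$$Q_t'(s)=\sum_i\frac{p_i(1-p_i)}{(1+sp_i)^2}\ge c\qquad(0\le s\le L^2). \tag{7}$$
Hence $s_t\le CL$ wherever (6) holds.

The *test vectors* at time $t$ are the zero vector, the indicator of $U_t$, and the vectors with entries $1/(1+sp_i)$ or $-1/(4(1+sp_i))$. Here $s$ is either $s_t$ or a power of two in $[1,L^2]$.

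We require the following at the times $t<t_2$ of the given block and the three preceding blocks, with $X=X(t+1)$.

(E1) $\|X-p(t)\|\le3V_t+10L$.

(E2) Every interval of length $K/L^3$ on which $r_t\ge L^5/K$ contains at least $L^2/4$ success times.

(E3) Every test vector $\xi$ satisfies
$$I_t+(|X|-k_t-1)\ln(1+s_t)+\sum_i\xi_i(X_i-q_i)-\sum_i\xi_i^2q_i(1-q_i)\le L+\lambda .$$

By (3) and Bernstein's inequality, (E1) fails at a given time with probability at most $e^{-3L}$. For (E2), couple the successes with independent trials of probability $L^5/K$. A Chernoff bound gives failure probability $e^{-cL^2}$ per interval.

In (E3), the exponential of the first two terms is the likelihood ratio of the product measure $q$ to $p$. Since $e^w\le1+w+w^2$ for $|w|\le1$, the exponential of the whole left side has conditional expectation at most 1. So each inequality fails with probability at most $e^{-L-\lambda}$.

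By a union bound, (E1)–(E3) hold with probability $1-O(L^{-6})$. We assume them from now on. The rest of the proof is deterministic.

*Step 2: $I_t$ is not much smaller than $L$.* Let $J$ be the set of times in $[t^*-2K,t^*]$. We show that for $t,t'\in J$,
$$V_t\le CL,\qquad\|p(t')-p(t)\|\le CL\rho|t'-t|,\qquad I_t\ge L-\lambda,\qquad c\le s_t\le CL. \tag{8}$$

First let $t^*-5K/2\le t\le t^*$. If $x(t)$ was constructed from $p(u)$ with $u\ge t^*-3K$, then (E1) and (1) give $\|x(t)-p(t)\|\le3V_t+10L+a$. Otherwise $x(t)$ has been reinforced at least $K/2$ times. Then $|x_i(t)-p_i(t)|\le2/3$ for all $i$, and so $\|x(t)-p(t)\|\le3V_t$. In both cases, using (E1) once more,
$$|V_{t+1}-V_t|\le\|p(t+1)-p(t)\|\le C\rho(V_t+L). \tag{9}$$

Now let $t\in J$. By (6) and (E2), there is a time $u\in[t-K/L^3,t]$ with $r_u<L^5/K$. Lemma 5.1(a) shows that $g_u+1>0$. It also shows that either $V_u<g_u+1$ or $(g_u+1)^2/V_u\ge L/2$. In both cases $V_u\le CL$. By (9), the variance stays below $CL$ on $[u,t]$. This gives the first two statements of (8).

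Under the tilted measure at time $u$, the number of ones has mean and mode $k_u+1$. Its variance is at most $V_u+g_u+1\le CL$. By Chebyshev's inequality, the mode has probability at least $c/\sqrt L$. Undoing the tilt gives $r_u\ge c\,e^{-I_u}/\sqrt L$, so $I_u\ge L-6\ln L$. Therefore
$$I_t\ge F_t(s_u)\ge I_u-s_u\|p(t)-p(u)\|\ge L-\lambda .$$
Finally, $\ln(1+sp)\ge p\ln(1+s)$ implies $I_t\le(g_t+1)\ln(1+s_t)$. Hence $s_t\ge c$.

*Step 3: accepted solutions are typical for the tilted measure.* Let $t\in J$ be a success time. By (E3) and (8),
$$I_t\le L+\lambda,\qquad G_t\le C\lambda,\qquad\sum_i\xi_i(X_i-q_i)\le\sum_i\xi_i^2q_i(1-q_i)+2\lambda \tag{10}$$
for every test vector $\xi$. The indicator of $U_t$ gives
$$w_t\le2a(1+s_t)+2\lambda. \tag{11}$$
It therefore remains to bound the sum of $s_t$ over the success times.

Define
$$\chi_t(s)=\sum_i\frac{X_i-p_i}{1+sp_i},\qquad B_t(s)=\sum_i\frac{q_i-p_i}{1+sp_i}=s_t\,\frac{Q_t(s)-Q_t(s_t)}{s-s_t},$$
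where the quotient means the derivative if $s=s_t$. We have $q_i(1-q_i)\le(1+1/s_t)(q_i-p_i)$. So for each tested value of $s$, (10) yields
$$\chi_t(s)\le CB_t(s)+2\lambda,\qquad\text{and}\qquad\chi_t(s)\ge\tfrac12B_t(s)-8\lambda\ \text{ if }s_t\ge1. \tag{12}$$

Lemma 4.1(a) with $\phi(p)=(1+s)p/(1+sp)$ gives
$$k_t+1-Q_t(s)\le Y_t(s)+a+1,\qquad Y_t(s):=\sum_{j\le k_t}\frac{1-y_j(t)}{1+sy_j(t)}. \tag{13}$$
For $s\le s_t$, the slope of $Q_t$ over $[s,s_t]$ is at most its slope over $[s/2,s_t]$. Hence $B_t(s)\le2(k_t+1-Q_t(s/2))$. Since $Y_t(s/2)\le2Y_t(s)$, we obtain
$$\chi_t(s)+a\le C\,(Y_t(s)+\lambda)\qquad\text{for tested }s\le s_t. \tag{14}$$

*Step 4: successes do not cluster.* Let $b=2^N$ be the smallest power of two with $b\ge L$ and $b\ge2s_t$ for all $t\in J$. Then $b\le CL$. For $t\in J$ and $1\le n\le N$, let
$$\Delta(t,n)=k_t-k_{t-\lfloor2^{-n}K\rfloor}.$$
This is the number of levels of age at most $2^{-n}$. Each of them has $1-y_j\ge1/2$, so $\Delta(t,n)\le2\hat g_t\le CL$.

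Let $\beta\ge2$ be a constant to be fixed below. In this step, $c$ and $C$ do not depend on $\beta$. Put
$$\omega(t)=2-\rho(t^*-t),\qquad A=\max_{t\in J,\ 1\le n\le N}\ \omega(t)\,\Delta(t,n)\,2^n/n^\beta .$$
We claim that $A\le L\lambda^2$. Suppose otherwise, let $(t,n)$ attain the maximum, and write
$$\bar A=A/\omega(t)\ge L\lambda^2/2,\qquad\Gamma=\Delta(t,n)=\bar A\,2^{-n}n^\beta\ge c\lambda^2 .$$
From $\Gamma\le CL$ we get $\omega(t)2^n\ge c\lambda^2$. Thus $n\to\infty$ with $m$. Moreover, all times $u$ in the window $W=[t-\lfloor2^{-n}K\rfloor,t)$ satisfy $\omega(u)\ge\omega(t)/2$. They therefore lie in $J$, and $\Delta(u,i)\le2\bar A\,2^{-i}i^\beta$ for $1\le i\le N$. The gains at the times of $W$ sum to $\Gamma$.

Let $\Sigma(i)=\sum_{l\le i}l^\beta\le i^\beta+i^{\beta+1}/\beta$. Level $j$ contributes at most $(1-y_j)\min\{s,1/y_j\}$ to $sY_u(s)$. A level of age greater than $2^{-l-1}$, with $l\ge0$, has $y_j\ge2^{-l-2}$. Grouping the levels by age gives, for $u\in W$, $1\le i\le N$ and $s\le2^i$,
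$$s\,(Y_u(s)+\lambda)\le4\hat g_u+4\sum_{l=1}^i2^l\Delta(u,l)+b\lambda\le C\bar A\,\Sigma(i). \tag{15}$$

Fix $1\le i\le n$, and let $\Pi_u$ be the maximum of $F_u$ on $[0,2^i]$. It is attained at $\bar s_u=\min\{s_u,2^i\}$. Let $u<u'$ be consecutive success times in $W$. By (1) and the concavity of the logarithm,
$$\Pi_{u'}\ge F_{u'}(\bar s_u)\ge\Pi_u+G_u\ln(1+\bar s_u)-D\,\bar s_u\,(\chi_u(\bar s_u)+a),$$
where $D\le\rho(u'-u)$. By (14) and (15), the subtracted term is at most $C\rho(u'-u)\bar A\,\Sigma(i)$.

Sum this inequality over consecutive success times $u_1<\dots<u_e$ in $W$. By (8) and (10), $\Pi_{u_e}\le L+\lambda\le I_{u_1}+2\lambda$. Hence
$$\sum_{j<e}G_{u_j}\ln(1+\bar s_{u_j})\le2\lambda+(I_{u_1}-\Pi_{u_1})+C\bar A\,2^{-n}\Sigma(i). \tag{16}$$
The difference $I_{u_1}-\Pi_{u_1}$ vanishes if $s_{u_1}\le2^i$. If instead $i=n$ and $s_{u_1}>2^n$, then (13) and (15) give
$$I_{u_1}-\Pi_{u_1}=\int_{2^n}^{s_{u_1}}F_{u_1}'(s)\,ds\le C\bar A\sum_{l>n}2^{-l}\Sigma(l)\le C\bar A\,2^{-n}\Sigma(n). \tag{17}$$
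The last inequality holds because $\Sigma(l+1)\le\frac32\Sigma(l)$ for $l\ge n$, once $n$ is large in terms of $\beta$.

Put $n_0=n$ and $n_{l+1}=\lfloor n_l/2\rfloor$, stopping at the value 1. Assign a success time $u\in W$ to group $l$, where $l$ is the largest index such that $s_{u'}\le2^{n_l}$ for some success time $u'\le u$ in $W$. If there is no such index, assign $u$ to group 0. Each group consists of consecutive success times.

Apply (16) to group $l$ with $i=n_l$. In this group, $\ln(1+\bar s_u)\ge c\,n_l$. This follows from $s_u>2^{n_{l+1}}$ if $n_l>1$, and from (8) if $n_l=1$. For $l\ge1$, the first member of the group has $s_u\le2^{n_l}$. For $l=0$, we have (17). The last gain of the group is at most $C\lambda$ by (10). So the total gain of group $l$ is at most
$$C\lambda+C\bar A\,2^{-n}\,\Sigma(n_l)/n_l\le C\lambda+C\,2^{-l}\,\Gamma\,(1/n+1/\beta).$$
Summing over the groups gives
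$$\Gamma\le C\lambda\ln(2N)+C\,\Gamma\,(1/n+1/\beta).$$
Since $\Gamma\ge c\lambda^2$, $N\le C\lambda$ and $n\to\infty$, this is impossible for a sufficiently large constant $\beta$ and large $m$. We fix such a $\beta$, and the claim follows.

For $t\ge t^*-K$ we have $\omega(t)\ge1$, so $\Delta(t,N)\le C\lambda^{\beta+2}$. Therefore
$$\text{every interval of length }K/b\text{ in }[t^*-K,t^*]\text{ has at most }C\lambda^{\beta+2}\text{ success times.} \tag{18}$$

*Step 5: the tilt is small on average.* All times in this step lie in $[t^*-K,t^*]$. Define
$$\psi(p)=(1-p)\ln(1+bp),\qquad P_t=\sum_i\psi(p_i(t)),$$
$$Z_t=Q_t(b)-\mu_t=\sum_i\frac{bp_i(1-p_i)}{1+bp_i}.$$
Termwise comparison, (7) and (8) give
$$cb\le Z_t\le P_t\le(1+\ln(1+b))\,Z_t,\qquad Z_t\le bV_t\le CL^2. \tag{19}$$
On $[0,1]$, the function $\psi$ is nonnegative, concave and $b$-Lipschitz. By Lemma 2.1(a), $P_{t+1}\ge(1-\rho)P_t$. Thus $\Psi_t=\ln P_t-t\ln(1-\rho)$ is nondecreasing. By (19), its total increase is at most $C\lambda$.

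For a success time $u$, let $u^+$ be the next success time or $t^*$, whichever comes first. Put $\nu_u=\min\{\rho(u^+-u),1/b\}$. Apply (1) from $u$ to $u'=u+\lfloor K\nu_u\rfloor$. Then $\nu_u/4\le D\le1/b$. Concavity for $X_i=0$, and $\ln(1+w)\ge w/2$ on $[0,1]$ for $X_i=1$, give
$$\psi\big(p_i+D(X_i-p_i)\big)\ge(1-D)\Big(\psi(p_i)+\frac{bD}2\,\frac{X_i(1-p_i)^2}{1+bp_i}\Big).$$
Since $X_i(1-p_i)^2\ge X_i-p_i-p_i(1-p_i)$, it follows that
$$P_{u'}\ge(1-D)\Big(P_u+\frac D2\big(b\chi_u(b)-Z_u-4ab\big)\Big). \tag{20}$$

By (7), $Q_u(b)-Q_u(s_u)\ge cb$. This difference equals $Z_u-g_u-1$, so by (6) it is also at least $cZ_u$. Hence $bB_u(b)\ge c\,s_uZ_u$. If $s_u\ge\lambda^2$, then (12) and (19) give
$$b\chi_u(b)-Z_u-4ab\ge(c\,s_u-C\lambda)Z_u\ge c\,s_uP_u/\lambda .$$
By (20), such a success time satisfies $\Psi_{u'}-\Psi_u\ge c\,\nu_us_u/\lambda$. The success times with $s_u<\lambda^2$ are covered by $\sum_u\nu_u\le1$. Altogether,
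$$\sum_u\nu_us_u\le C\lambda^2. \tag{21}$$

The tilt cannot fall quickly. Let $t\le u\le t+K/b$ and $s_t>s_u$. Each $q_i(s)$ is $(1+s)$-Lipschitz in $p_i$, and $k_t\le k_u$. So (7) and (8) give
$$c\,(s_t-s_u)\le Q_t(s_t)-Q_t(s_u)\le Q_u(s_u)-Q_t(s_u)\le C(1+s_u).$$
Thus $s_t\le Cs_u$ for all $t\le u\le t+K/b$.

If $t\le t^*-K/b$ is a success time, then the $\nu_u$ of the success times $u\in[t,t+K/b]$ sum to at least $1/b$. Hence $s_t\le Cb\sum_u\nu_us_u$, with the sum taken over these $u$. Now sum over $t$. By (18), each $u$ occurs at most $C\lambda^{\beta+2}$ times. Also by (18), at most $C\lambda^{\beta+2}$ success times exceed $t^*-K/b$, and each of them has $s_t\le b$. With (21), the sum of $s_t$ over all success times is at most $CL\lambda^{\beta+4}$.

By (6) and (11), the same bound holds for the number of wake-ups. The proposition follows with $\gamma=\beta+5$. □

**Proof of Theorem 5.1.** Condition on $\mathcal F_{t_1}$, and assume the event of Proposition 5.1. Then $t_1<t_2\le T$. A given dormant bit wakes up only if it is set to 1 and the other bits contain at least $k_t$ ones. Hence
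$$E(w_t\mid\mathcal F_t)\le\frac{a|U_t|}m\,R_t(k_t),\qquad E(w_t(w_t-1)\mid\mathcal F_t)\le\Big(\frac{a|U_t|}m\Big)^2. \tag{22}$$

*The first term.* For $0\le w\le n$ and $n\ge1$, we have $H_n-H_{n-w}\le w/(n-w+1)\le w^2/n$. So by (22), the expected decrease of $H_{|U_t|}$ in one iteration is at most $(a/m)(R_t(k_t)+a|U_t|/m)$. Since $U_T$ is empty,
$$\ln m-C\le\frac am\,E\Big(\sum_{t_1\le t<T}\big(R_t(k_t)+a|U_t|/m\big)\ \Big|\ \mathcal F_{t_1}\Big). \tag{23}$$
Each summand is at most $1+a$, so $E(T)\ge c\,m\ln m$. This proves the theorem for $K<\ln m$.

*The second term.* Let $K\ge\ln m$. Consider a time with $g_t>C_1L$ and $R_t(k_t)>\rho$. Bernstein's inequality gives $g_t^2\le L(2V_t+2g_t/3)$, and hence $g_t^2\le3LV_t$. Put $h=\lceil\sqrt{3LV_t}\,\rceil$. Then $V_t/h\ge C_1/4$, and Lemma 5.1(b) with $n=k_t$ gives $E(G_t\mid\mathcal F_t)\ge2aR_t(k_t)$. Together with (22), this shows that every time $t\in[t_1,t_2)$ that is not narrow satisfies
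$$E(w_t\mid\mathcal F_t)\le\tfrac12E(G_t\mid\mathcal F_t)+a\rho. \tag{24}$$

Let $M=\lfloor m/(100L\ln^\gamma L)\rfloor$. Let $w$ and $G$ be the sums of $w_t$ and $G_t$ over the times $t<t_2$ in the first $M$ blocks. We always have $k_t+|U_t|\le m$, whereas $k_{t_1}+|U_{t_1}|=m-o(m)$. Therefore $G\le w+o(m)$. By (24) and Proposition 5.2,
$$E(w)\le\tfrac12E(G)+CM+CL^2+m/100 .$$
It follows that $E(w)\le m/50+o(m)$.

If $t_2$ lies in one of these blocks, then $w\ge m/5$. By Markov's inequality, this has probability at most $1/2$. Otherwise $T\ge MK$. Hence $E(T)\ge cMK$, which completes the proof. □

**Proof of Theorem 5.2.** The assumption implies $K/L=o(\ln m)$, so Theorem 4.1 gives the upper bound.

Call a time $t<T$ *frozen* if $m-k_t<m/\ln^4m$ and the last $t_f$ updates all used the same solution. In the proof of Theorem 4.1, range (iii) begins after expected time $O(m\ln\ln m+mK/L)=o(m\ln m)$. From then on, each value of $k_t$ accounts for at most $t_f$ times that are not frozen, which is $o(m)$ in total.

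At a frozen time, $|U_t|/m=o(1)$. Also, a solution with at least $k_t$ ones must either keep all ones of $x(t)$ or flip one of its zeros. By Lemma 2.1(c),
$$R_t(k_t)\le\Big(1-\frac a{m+a}\Big)^{k_t}+\frac a{\ln^4m}=e^{-a}+o(1).$$
Inequality (23) holds on an event of probability $1-o(1)$. Taking expectations gives
$$(1-o(1))\ln m\le\frac am\Big(\big(e^{-a}+o(1)\big)E(T)+o(m\ln m)\Big),$$
which is the required lower bound. □
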